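# A short proof of Powell's convergence theorem for the DFP algorithm in two variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell proved that the gradients generated by the DFP algorithm are not bounded away from zero if there are two variables, if the objective function has continuous second derivatives on a bounded initial level set, and if every line search stops at the first local minimum. Convexity is not required. We give a short, self-contained proof of this theorem under the same hypotheses. An exact recurrence for the slopes of the search lines, together with one extremal choice of an interval, replaces the asymptotic estimates of the original proof.

**Key-words:** DFP algorithm, Global convergence, Nonconvex optimization, Exact line search.

## 1. Introduction

The variable metric algorithm of Davidon (1959) and Fletcher and Powell (1963) was shown by Powell (1971) to converge on uniformly convex functions when its line searches are exact. Much later, Powell (2000) obtained a theorem without convexity for functions of two variables. Its hypotheses on the objective function $F$ and the starting point $z_1\in\mathbb R^2$ are

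$$
\left.\begin{array}{l}
\mathcal S=\{z: F(z)\le F(z_1)\}\ \text{ is bounded,}\\
F\ \text{ has continuous second derivatives on }\mathcal S
\end{array}\right\}. \tag{1.1}
$$

As usual, $F$ is understood to be continuous on $\mathbb R^2$, so $\mathcal S$ is compact. Powell's proof is long, and we know of no other. Recent work still refers to it for the result (Diao, 2026; Liu et al., 2026). Our purpose is to give a much shorter one.

Writing $g_k=\nabla F(z_k)$, the algorithm is as follows.

**Step 0:** Take $z_1$, a symmetric positive definite matrix $B_1$ and a tolerance $\varepsilon>0$, and put $k=1$.

**Step 1:** Stop if $\|g_k\|\le\varepsilon$.

**Step 2:** Put $d_k=-B_k^{-1}g_k$.

**Step 3:** Put $z_{k+1}=z_k+\alpha_kd_k$, where $[0,\alpha_k]$ is the longest interval on which $\alpha\mapsto F(z_k+\alpha d_k)$ decreases monotonically.

**Step 4:** With $s=z_{k+1}-z_k$ and $u=g_{k+1}-g_k$, put

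$$
B_{k+1}=\Big(I-\frac{us^T}{u^Ts}\Big)B_k\Big(I-\frac{su^T}{u^Ts}\Big)+\frac{uu^T}{u^Ts}.
$$

Replace $k$ by $k+1$ and return to Step 1.

If $B_k$ is positive definite, then $d_k$ is a descent direction, so $\alpha_k>0$ and

$$
F\ \text{is nonincreasing along the segment from } z_k \text{ to } z_{k+1},\qquad g_{k+1}^Td_k=0. \tag{1.2}
$$

Hence $u^Ts=-g_k^Ts>0$, which makes $B_{k+1}$ positive definite. Also $B_{k+1}s=u$, which gives $d_{k+1}^Tu=-g_{k+1}^Ts=0$. Thus every iteration satisfies

$$
g_k^Td_k<0,\qquad d_{k+1}^T(g_{k+1}-g_k)=0. \tag{1.3}
$$

Only the properties (1.1)–(1.3) are used below. We shall prove that the algorithm stops, by deriving a contradiction from the assumption

$$
\|g_k\|>\varepsilon,\qquad k=1,2,3,\ldots. \tag{1.4}
$$

Section 2 shows that the search lines converge to one line, which becomes the $x$-axis. On that axis we consider the function $\gamma=\partial F/\partial y$. Section 3 splits the iterations into runs to the left and to the right, and identifies some runs as exceptional. They occur infinitely often and force $\gamma$ to have a high hump, whereas $\gamma$ can vary only slowly on an interval that is free of them. In Section 4 the two facts are applied to a shortest hump, which gives the contradiction. Section 5 comments on the hypotheses.

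Several ideas are taken from Powell (2000), whose numbering we quote from the report of June 1999. They are the reduction to (1.2)–(1.3), the plan of flattening the iterates onto a line, the function $\gamma$, and the attention to reversals of direction and to the places where search lines meet the axis. Our Lemma 3.2 is a local, conditional form of his inequality (1.9), and our inequality (4.2) corresponds to his (4.13). Lemma 2.1 is standard: see Wolfe (1970) for its first part, and Gilbert and Nocedal (1992) for the related use of short steps in conjugate gradient methods. No result of these papers is assumed.

The new ingredients are the following.

- A counting argument replaces the study of the topology and curvature of the limit set, and the appeal to Powell (1972).
- The telescoping inequality (3.4) replaces the estimates of products of ratios of norms.
- The choice of a shortest hump removes the case analysis that Powell needs for his inequality (1.9).

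## 2. Proof of convergence of the search lines

Assumption (1.4) is in force until the end of Section 4. The segment from $z_k$ to $z_{k+1}$ is called the $k$-th *step*, the line containing it is $L_k$, and the steps together form the *path*. By (1.2) and (1.3), $F$ is nonincreasing along the path and decreases strictly at the start of each step. Therefore the path stays in $\mathcal S$, and $F$ tends along it to a limit $F_\star$, with

$$
F>F_\star\quad\text{at every point of the path.} \tag{2.1}
$$

Points at which $F=F_\star$ are interior to $\mathcal S$. We put $e_k=d_k/\|d_k\|$ and $c_k=-g_k^Te_k/\|g_k\|\in(0,1]$.

**Lemma 2.1.** The numbers $c_k$ tend to zero and satisfy

$$
c_{k+1}\,\|g_{k+1}-g_k\|=c_k\,\|g_k\|. \tag{2.2}
$$

**Proof.** Given $\eta>0$, choose $\tau>0$ such that $\nabla F$ differs by at most $\frac12\eta\varepsilon$ between points of $\mathcal S$ at distance at most $\tau$. If $c_k\ge\eta$, then $e_k^T\nabla F\le-\frac12\eta\varepsilon$ at all points of the $k$-th step within distance $\tau$ of $z_k$. Since $e_k^Tg_{k+1}=0$, the step is longer than $\tau$, and it reduces $F$ by at least $\frac12\tau\eta\varepsilon$. This can happen only finitely often, so $c_k\to0$.

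The vector $u=g_{k+1}-g_k$ is nonzero, because $u^Te_k>0$. In the plane, the relations $e_k\perp g_{k+1}$ and $e_{k+1}\perp u$ give

$$
c_k=\frac{|\det(g_k,g_{k+1})|}{\|g_k\|\,\|g_{k+1}\|},\qquad
c_{k+1}=\frac{|\det(g_{k+1},u)|}{\|g_{k+1}\|\,\|u\|}.
$$

The numerators are equal, which proves (2.2). □

Fix $\delta>0$ such that $\nabla F$ differs by at most $\frac12\varepsilon$ between points of $\mathcal S$ at distance at most $\delta$. A step is *long* if its length exceeds $\delta$. If the $k$-th step is not long, then (1.4) and (2.2) give $c_{k+1}\ge2c_k$. Since $0<c_k\le1$, there are infinitely many long steps. Moreover, if $k'$ is the first index from $k$ onwards whose step is long, then

$$
c_{k+1}+\cdots+c_{k'}\le2c_{k'}. \tag{2.3}
$$

Choose unit normals $n_k$ to the lines $L_k$ successively, so that $n_k^Tn_{k-1}\ge0$. We represent $L_k$ by the vector $v_k=(n_k,\,n_k^Tz_k)\in\mathbb R^3$, a pair $(n,\rho)$ standing for the line $n^Tz=\rho$.

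**Lemma 2.2.** The sequence $v_k$ converges.

**Proof.** The sequence is bounded. Because $g_k$ is normal to $L_{k-1}$, the angle between $n_{k-1}$ and $n_k$ has sine $c_k$, so $\|n_k-n_{k-1}\|\le2c_k$. Because $z_k$ lies on both lines, the last component of $v_k-v_{k-1}$ is $(n_k-n_{k-1})^Tz_k$. Hence, for a constant $C$,

$$
\|v_k-v_{k-1}\|\le Cc_k\to0. \tag{2.4}
$$

It follows that the limit points of each component of $v_k$ fill an interval. It is therefore enough to show that $v_k$ has only countably many limit points.

Let $v=(n,\rho)$ be one of them. By (2.3) and (2.4), $\|v_{k'}-v_k\|\le2Cc_{k'}\to0$, so $v$ is the limit of $v_k$ along a sequence of long steps. We may assume that $z_k\to z$ and $e_k\to e$ along this sequence. The segment from $z$ to $z+\delta e$ then lies on the line $v$, and $F=F_\star$ on it. At its midpoint $\nabla F$ is orthogonal to $e$, and has norm at least $\frac12\varepsilon$ by the choice of $\delta$.

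Thus, in a small square about the midpoint with sides parallel to $e$ and $n$, the function $F$ is strictly monotonic in the direction $n$. In this square, $F=F_\star$ holds exactly on the line $v$. Take an open disc with rational centre and radius that contains the midpoint and lies in the square. The points of the disc where $F=F_\star$ form a chord of the line, so the disc determines $v$ up to sign. There are countably many such discs, which completes the proof. □

The properties (1.1)–(1.4) are unaffected by translations, rotations and reflections. We therefore take the limit of the lines $L_k$ as the $x$-axis, and write $z_k=(x_k,y_k)$. We discard finitely many iterations whenever this is convenient. Then $L_k$ has a finite slope $m_k$, and

$$
y_k\to0,\qquad m_k\to0.
$$

The interval $\mathcal I=[\liminf x_k,\ \limsup x_k]$ has positive length, because there are infinitely many long steps. If $x$ is interior to $\mathcal I$, the path returns infinitely often to the vertical line through $x$, at heights that tend to zero. Hence $F(x,0)=F_\star$, and by continuity this holds throughout $\mathcal I$. Denoting partial derivatives by subscripts, we have

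$$
\nabla F(x,0)=(0,\gamma(x)),\qquad\text{where }\ \gamma(x)=F_y(x,0),\quad x\in\mathcal I.
$$

The function $\gamma$ is continuously differentiable. We also put $\gamma_k=F_y(z_k)$. Since $g_k\perp L_{k-1}$,

$$
g_k=\gamma_k\,(-m_{k-1},\,1), \tag{2.5}
$$

so $\gamma_k\ne0$. Further, along any subsequence,

$$
x_k\to x\quad\Longrightarrow\quad x\in\mathcal I,\quad \gamma_k\to\gamma(x),\quad|\gamma(x)|\ge\varepsilon. \tag{2.6}
$$

**Lemma 2.3.** (a) If $x\in\mathcal I$ and $\gamma(x)\ne0$, then every point $(x,y)$ on a sufficiently late step has $y\,\gamma(x)>0$. (b) The sign of $\gamma_k$ is eventually constant.

**Proof.** On late steps $y$ is small, and (2.1) gives $0<F(x,y)-F_\star=y\,(\gamma(x)+o(1))$. This proves (a).

If (b) fails, there is a subsequence with $\gamma_k\gamma_{k+1}<0$, $x_k\to a$ and $x_{k+1}\to b$. By (2.6), $\gamma(a)\gamma(b)<0$. Choose $a'$ and $b'$ strictly between $a$ and $b$ with $\gamma(a')\gamma(b')<0$. A late step of the subsequence crosses both of the lines $x=a'$ and $x=b'$, and by (a) it does so on opposite sides of the $x$-axis. It therefore meets the axis between $a'$ and $b'$, where $F=F_\star$. This contradicts (2.1). □

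After replacing $y$ by $-y$ if necessary, we assume from now on that $\gamma_k>0$ for all $k$.

## 3. Runs and crossings

Let $\mu_k=m_k-m_{k-1}$ be the change of slope at $z_k$, so that $\mu_k\to0$. The direction $d_k$ is a nonzero multiple of $(1,m_k)$. Substituting (2.5) into the two conditions (1.3), we obtain the exact relations

$$
\mu_k\,(x_{k+1}-x_k)<0, \tag{3.1}
$$

$$
(\gamma_{k+1}-\gamma_k)\,\mu_{k+1}=\gamma_k\,\mu_k. \tag{3.2}
$$

Thus $\mu_k$ is negative if the $k$-th step goes to the right, and positive if it goes to the left.

A *run* is a maximal sequence of consecutive steps that all go to the right or all go to the left. The bounded sequence $x_k$ does not converge, so the direction reverses infinitely often. We ignore the steps before the first reversal. A run from $z_j$ to $z_k$ is called *exceptional* if

$$
|\mu_k|<|\mu_j|+\cdots+|\mu_{k-1}|. \tag{3.3}
$$

In words, the reversal at its end fails to undo the change of slope accumulated during the run.

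**Lemma 3.1.** There are infinitely many exceptional runs, and an exceptional run from $z_j$ to $z_k$ satisfies $\gamma_{k-1}>\gamma_j+\gamma_k$.

**Proof.** A run from $z_j$ to $z_k$ that is not exceptional has $|\mu_k|\ge|\mu_j|>0$, and the next run begins at $z_k$. Since $\mu_k\to0$, this cannot be true of all late runs.

Now consider any run from $z_j$ to $z_k$. For $j\le i\le k-2$, the numbers $\mu_i$ and $\mu_{i+1}$ have the same sign. Hence (3.2) gives $\gamma_{i+1}>\gamma_i$, and then

$$
\gamma_{i+1}|\mu_{i+1}|-\gamma_i|\mu_i|=\gamma_i|\mu_{i+1}|\ge\gamma_j|\mu_{i+1}|.
$$

We sum over $i$, and use (3.2) once more for $\mu_{k-1}$ and $\mu_k$, whose signs are opposite. The result is

$$
\gamma_j\big(|\mu_j|+\cdots+|\mu_{k-1}|\big)\le\gamma_{k-1}|\mu_{k-1}|=(\gamma_{k-1}-\gamma_k)\,|\mu_k|. \tag{3.4}
$$

If (3.3) holds, the left hand side exceeds $\gamma_j|\mu_k|$, so $\gamma_j<\gamma_{k-1}-\gamma_k$. □

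The next lemma expresses a simple picture. If the path crosses a strip from left to right without an exceptional run, then it leaves the strip no higher than the line along which it entered. That line therefore cannot descend too steeply.

**Lemma 3.2.** Let $p<q$ be interior points of $\mathcal I$ with $\gamma(p)>0$ and $\gamma(q)>0$. If only finitely many exceptional runs lie in the strip $p<x<q$, then

$$
(q-p)\,\gamma'(p)\le\gamma(p)\qquad\text{and}\qquad-(q-p)\,\gamma'(q)\le\gamma(q). \tag{3.5}
$$

**Proof.** Replacing $x$ by $-x$ preserves the exceptional runs and interchanges the two inequalities, so we prove the first.

Each of $x_k\le p$ and $x_k\ge q$ occurs infinitely often. Hence there are arbitrarily large indices $r\le s$ such that

$$
x_r\le p,\qquad p<x_i<q\quad(r<i\le s),\qquad x_{s+1}\ge q.
$$

The $r$-th and $s$-th steps go to the right. Let $h_i$ be the height of $L_i$ at $x=q$. Since $L_{i-1}$ and $L_i$ meet at $z_i$, we have

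$$
h_s-h_r=\sum_{i=r+1}^{s}\mu_i\,(q-x_i). \tag{3.6}
$$

By (3.1), the positive terms of this sum are those of the steps to the left. Each such step belongs to a leftward run from $z_j$ to $z_k$ with $r<j<k\le s$. This run lies in the strip, so it is not exceptional when $r$ is large. Because $x_k<x_i<q$ for $j\le i<k$, it follows that

$$
\sum_{i=j}^{k-1}\mu_i\,(q-x_i)\le(q-x_k)\sum_{i=j}^{k-1}|\mu_i|\le-\mu_k\,(q-x_k).
$$

Thus the terms of each leftward run in (3.6) are offset by the negative term that immediately follows them, and so $h_s\le h_r$. The point $(q,h_s)$ is on the $s$-th step, so Lemma 2.3(a) gives $h_s>0$ for large $r$. Therefore $h_r>0$.

Let $(p,\eta)$ be the point where the $r$-th step meets $x=p$. Then $\eta\to0$ as $r\to\infty$. For large $r$ we have $F_y(p,\eta)>0$, and also $\eta>0$ by Lemma 2.3(a). The inequality $h_r>0$ and the monotonicity in (1.2) state that

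$$
\eta+(q-p)\,m_r>0\qquad\text{and}\qquad F_x(p,\eta)+m_rF_y(p,\eta)\le0.
$$

Eliminating $m_r$, we find

$$
(q-p)\,\frac{F_x(p,\eta)}{\eta}<F_y(p,\eta).
$$

Since $F_x(p,0)=0$, the quotient tends to $F_{xy}(p,0)=\gamma'(p)$ as $r\to\infty$, while the right hand side tends to $\gamma(p)$. This is the first inequality of (3.5). □

## 4. The convergence theorem

We call an interval $[a,b]\subseteq\mathcal I$ a *hump* if

$$
\gamma(a)\ge\varepsilon,\qquad\gamma(b)\ge\varepsilon,\qquad\max_{a\le x\le b}\gamma(x)\ge\gamma(a)+\gamma(b). \tag{4.1}
$$

Any infinite family of exceptional runs produces a hump. Indeed, if a typical member goes from $z_j$ to $z_k$, take a sequence of members along which $x_j$, $x_{k-1}$ and $x_k$ converge. The second limit lies between the other two. By (2.6) and Lemma 3.1, those two are the end-points of a hump.

In particular, humps exist, by the first part of Lemma 3.1. The pairs $(a,b)$ that satisfy (4.1) form a compact set, so we can let $[a,b]$ be a hump of least length. Let $\xi$ maximize $\gamma$ on $[a,b]$. Then (4.1) gives $a<\xi<b$, so $\gamma'(\xi)=0$.

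The choice of $[a,b]$ has two consequences.

- The function $\gamma$ is positive on $[a,b]$. Otherwise it would take the value $\varepsilon$ at a point of $(a,\xi)$ or of $(\xi,b)$, and replacing $a$ or $b$, respectively, by that point would give a shorter hump.
- If $a<p<q<b$, then only finitely many exceptional runs lie in the strip $p<x<q$. Otherwise they would produce a shorter hump inside $[p,q]$.

Therefore (3.5) holds whenever $a<p<q<b$. Letting $q\to b$ in its first inequality and $p\to a$ in its second, we obtain

$$
\frac{d}{dx}\big[(b-x)\gamma(x)\big]\le0\qquad\text{and}\qquad\frac{d}{dx}\big[(x-a)\gamma(x)\big]\ge0,\qquad a<x<b.
$$

The first derivative is continuous and takes the negative value $-\gamma(\xi)$ at $\xi$. Integration over $[a,\xi]$ and over $[\xi,b]$, respectively, gives

$$
(b-\xi)\,\gamma(\xi)<(b-a)\,\gamma(a)\qquad\text{and}\qquad(\xi-a)\,\gamma(\xi)\le(b-a)\,\gamma(b).
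$$

Adding these inequalities and dividing by $b-a$, we find

$$
\gamma(\xi)<\gamma(a)+\gamma(b), \tag{4.2}
$$

which contradicts (4.1). Hence assumption (1.4) is false, and the proof of the following result is complete.

**Theorem 4.1** (Powell, 2000). Suppose that $F$ is a function of two variables and that $F$ and $z_1$ satisfy (1.1). Then, for every symmetric positive definite $B_1$ and every $\varepsilon>0$, the DFP algorithm of Section 1 reaches a point with $\|g_k\|\le\varepsilon$ after finitely many iterations. □

## 5. Other methods and more than two variables

Because the proof uses only (1.1)–(1.3), it applies in two variables to the BFGS algorithm with the same line search, as one expects from Dixon (1972). It also applies to the conjugate gradient method of Polak and Ribière (1969) with that line search. The search may stop at any stationary point that it reaches without an increase in $F$. Second derivatives are needed only from the last paragraph of the proof of Lemma 3.2 onwards. We have not determined whether the theorem holds without them.

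Known examples show the role of the other hypotheses. Powell (1984) gives a failure in two variables when the line searches are exact but $F$ need not be monotonic along the steps. Diao (2026) gives one in two variables in which each search finds the first local minimum but the level sets are unbounded. In higher dimensions, Mascarenhas (2014) shows that the BFGS algorithm with exact line searches can fail, even with bounded level sets and convexity along every search line. Our argument depends on the plane from the identity (2.2) onwards, and it makes no assertion about three or more variables.
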